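# One Query, Many Candidates: The Query Complexity of Sampling from Submodular Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many reward queries are needed to sample $C$ out of $N$ elements with probability proportional to $R^\beta$, where $R$ is an unknown non-negative submodular function. Let $n=N/C$. For fixed $\beta$ and constant total variation error, the answer is $\Theta(\log n)$ if $\beta\le1$ and $\Theta(n^{1-1/\beta})$ if $\beta>1$. Restricting queries to sets of size at most $L$ adds $\Theta(N/L)$. For monotone rewards and $\beta\le 1$, the logarithmic bound is attained by an *exact* sampler with no preprocessing, whereas rejection sampling can take order $n$ queries. More generally, for every base distribution and every monotone subadditive reward, we reduce the cost $\kappa$ of rejection sampling to $O(1+\log\kappa)$ for $\beta\le1$ and to $O_\beta(\kappa^{1-1/\beta})$ for $\beta>1$, and both bounds are optimal. The sampler runs a Poisson race and discards many candidates at once by querying their union.

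## 1 Introduction

Generative Flow Networks (GFNs) aim to draw compositional objects with probability proportional to a reward [2]. The reward is often raised to a power $\beta$ to favour better objects. When evaluations are expensive, the main cost is the number of reward queries. For an arbitrary reward, almost every object may have to be queried.

Larouche and Durand [1] proposed lowering this cost by exploiting submodularity. They combine observed rewards into upper bounds on unobserved objects, count the objects covered by such bounds, and train a GFN on them. The bounds can be loose, and the trained distribution is biased. Their work leaves the underlying question open: *how many queries does sampling from a submodular reward actually require?*

We answer this question up to constant factors for every fixed $\beta$. For $\beta\le1$ the answer is logarithmic, so a sampler need not evaluate even the individual elements. For monotone rewards this is possible with no bias. Upper bounds serve only to discard candidates, so their looseness affects the cost and leaves the output law unchanged.

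**Contributions.** Write $n=N/C$.

- We give an exact sampler for monotone subadditive rewards under any base distribution (Theorem 5.1). For the uniform distribution on $C$-sets and $\beta\le1$, it makes $O(1+\log n)$ queries in expectation (Corollary 5.1).
- We extend the sampler, with small total variation error, to all non-negative submodular rewards, all exponents and any limit $L$ on the query size (Theorem 5.2).
- We prove matching lower bounds (Theorem 6.1). The query complexity is therefore $\Theta(N/L+\log n)$ for $\beta\le1$ and $\Theta(N/L+n^{1-1/\beta})$ for $\beta>1$ (Corollary 6.1).
- We show that exponential dependence on $\beta$ is unavoidable. For $\beta\le1$, the cost of order $\log n$ per sample remains optimal when as many as $n^{1-\delta}$ samples are requested, for any fixed $\delta>0$.

## 2 Related Works

**Submodular sampling and learning.** Variational bounds [3] and Gibbs samplers [4] have been developed for distributions proportional to $e^{f}$ with $f$ submodular. They make at least linearly many queries. Learning a bounded submodular function to accuracy $\varepsilon$ takes exponentially many queries in a power of $1/\varepsilon$ [5]. Černý et al. [6] choose queries to tighten upper and lower completions of subadditive functions. We know of no earlier sampler for our problem that uses $o(N/C)$ queries.

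**Poisson races.** Sampling by minimizing over a Poisson process, and searching that process by branch and bound, is the idea of A\* sampling [7, 8]. The same race appears in channel simulation [9], where logarithmic cost is known for one-dimensional unimodal density ratios [10]. Those searches partition the sample space. Ours partitions time and bounds the candidates in a time window by the reward of their union.

**Group testing and sketching.** Pooling goes back to Dorfman [11], and group queries can estimate the size of a hidden set [12]. Random exponential scalings underlie perfect $\ell_p$ sampling from linear sketches [13]. A subadditive oracle is weaker than a linear one, since it may return anything between the maximum and the sum of the pooled rewards.

**Submodular maximization.** Constant-factor maximization under a cardinality constraint needs $\Omega(N/C)$ queries [14], so sampling at $\beta=1$ is exponentially cheaper. One of our hard instances adapts the capped function used for that bound. Another follows the hidden-set method of [15, 16]. Our moment estimate uses the stopping argument of Hoffmann-Jørgensen [17].

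## 3 Problem Setting

Let $\mathcal A$ be a set of $N$ elements, let $\mathcal X$ be the family of its $C$-subsets, and let $n=N/C$. The reward $R:2^{\mathcal A}\to\mathbb R_{\ge0}$ is positive on $\mathcal X$. Given a base distribution $\mu$ on $\mathcal X$ and $\beta>0$, the target is

$$P(x)=\frac{\mu(x)R(x)^\beta}{Z},\qquad Z=\mathbb E_{x\sim\mu}R(x)^\beta .$$

The problem of [1] has uniform $\mu$ and $\beta=1$. We use either of two assumptions.

**Assumption 3.1 (Monotone subadditive reward).** $R(S)\le R(S\cup T)\le R(S)+R(T)$ for all $S,T\subseteq\mathcal A$.

**Assumption 3.2 (Submodular reward).** $R(S\cup T)+R(S\cap T)\le R(S)+R(T)$ for all $S,T\subseteq\mathcal A$.

Both imply subadditivity. Monotone submodular rewards, including the coverage rewards tested in [1], satisfy both.

A *sampler* adaptively queries values $R(S)$ with $|S|\le L$, where $C\le L\le N$, and outputs a member of $\mathcal X$. Unless stated otherwise, $L=N$. Only reward queries are charged. Training a GFN and then drawing from it is a sampler with $L=C$.

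**Remark.** Submodularity on sets of size at most $C$ alone does not help. Put $R(S)=|S|$ for $|S|<C$. Any values in $(0,C]$ on $\mathcal X$ then satisfy diminishing returns. A single hidden set can carry almost all the mass, and finding it takes $\Omega(\binom NC)$ queries. This is why Assumption 3.2 concerns all subsets.

Our bounds are expressed through

$$\Phi_\beta(t)=1+\int_1^t u^{-1/\max(\beta,1)}\,du\qquad(t\ge1).$$

For $\beta\le1$ this equals $1+\ln t$. For $\beta>1$ it is at most $\frac{\beta}{\beta-1}t^{1-1/\beta}$.

### 3.1 Poisson Races

Let $\Pi$ be a Poisson process on $(0,\infty)\times\mathcal X$ with intensity $dt\otimes\mu$. Thus *candidates* $(t,x)$ arrive at rate one and carry independent sets $x\sim\mu$. The *key* of a candidate is $t/R(x)^\beta$. The *winner* $(t^*,x^*)$ is the almost surely unique candidate of smallest key, and $\rho$ is its key.

**Lemma 3.1 (The race, see [8]).** The set $x^*$ has law $P$. The variable $Z\rho$ is a standard exponential, independent of $x^*$. Given $(\rho,x^*)$, the other candidates form a Poisson process with intensity $\mathbf 1[t>\rho R(x)^\beta]\,dt\otimes\mu$.

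It therefore suffices to find the winner with few queries.

## 4 Pooled Upper Bounds

**Definition 4.1 (Windows and pools).** A *window* is an interval $I=[u,u+m)$, where $m\ge1$ is a power of two and $u$ is a positive multiple of $m$. Its *pool* $S_I$ is the union of the sets of the candidates arriving in $I$. Given a slack $\sigma\in[1,2]$, the key of a non-empty window is

$$k(I)=\frac{u}{(\sigma R(S_I))^\beta}.$$

A non-empty window is *hot* if $k(I)\le\rho$.

Every window lies in one *shell* $[a,2a)$, where $a$ is a power of two. If $R$ is monotone, one query to $S_I$ bounds the reward of every candidate in $I$. Then $k(I)$ is a lower bound on all their keys, and a window that is not hot cannot contain the winner.

Without monotonicity, a sparse random pool still gives such a bound with high probability.

**Lemma 4.1 (Pooling without monotonicity).** Under Assumption 3.2, fix $x\in\mathcal X$ and let $T$ be a random set containing each element with probability at most $q$. With probability at least $1-2q$, we have $R(x\cup A)\ge R(x)/2$ for all $A\subseteq T$ simultaneously.

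The main estimate is that few windows are hot. Let $W_J$ be the number of hot windows in $[1,2^J)$, plus the number of candidates in those hot windows that have length one.

**Theorem 4.1 (Few windows are hot).** There is a universal constant $c$ such that, for every non-negative subadditive $R$, every $\mu$, every $\beta>0$ and every $J\ge0$,

$$\mathbb E[W_J\mid\rho,x^*]\le c\,(1+Z\rho)\,\Phi_\beta(2^J).$$

*Proof sketch.* Take $\beta\ge1$ and $Z=1$. Near time $t$, a hot pool must have reward of order $t^{1/\beta}$. By subadditivity, a pool of $m$ ordinary candidates has reward $O(m)$. One query thus discards about $t^{1/\beta}$ candidates, for a total of $\int t^{-1/\beta}dt$. Shorter windows can be hot because of unusually valuable candidates. A truncated second moment, summed over all shells together, controls their number. See Appendix A.2. ∎

## 5 PoolRace

The sampler is a best-first search over candidates, windows and *tails* $[a,\infty)$. It takes a slack $\sigma$, a reward bound $M\le\infty$, a horizon $H\ge2$ and a pool width $B$. Each of $H$ and $B$ is a power of two or infinite.

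The tail $[a,\infty)$ has key $a/M^\beta$. Inserting a candidate or a window costs one query, with two exceptions. Empty windows are dropped. A window with $|S_I|>L$ is called *oversized* and receives key $0$ without a query.

**Algorithm 1: PoolRace**

1. Insert the candidates with $t<1$ and the tail $[1,\infty)$ into a priority queue.
2. While the queue is non-empty, remove an item of smallest key.
   - If it is a candidate $(t,x)$, return $x$.
   - If it is a tail $[a,\infty)$, generate the candidates in $[a,2a)$ and insert the *root windows* of length $\min(a,B)$ that tile this shell. If $2a<H$, also insert $[2a,\infty)$.
   - If it is a window of length greater than one, insert its two halves.
   - If it is a window of length one, insert its candidates.
3. Return an arbitrary member of $\mathcal X$.

Call a run *sound* if $t^*<H$ and every tail, and every window of length at most $B$, that contains $t^*$ has key at most $\rho$.

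**Lemma 5.1.** In a sound run, every removed item has key at most $\rho$, and the output is $x^*$.

### 5.1 Exact Sampling

Suppose $M\ge R(x)$ on the support of $\mu$. Under Assumption 3.1, one query gives such a bound, namely $M=R(\mathcal A)$. Rejection sampling from $\mu$ then takes $\kappa=M^\beta/Z$ queries in expectation.

**Theorem 5.1 (Exact sampling under any base distribution).** Under Assumption 3.1, for every $\mu$ and $\beta>0$, PoolRace with $\sigma=1$ and $H=B=\infty$ returns a sample with law exactly $P$. It makes $O(\Phi_\beta(\kappa))$ queries in expectation, with a universal implied constant.

*Proof sketch.* Monotonicity makes every run sound. Only shells with $a\le\rho M^\beta$ are opened, and Theorem 4.1 bounds the work inside them. See Appendix A.3. ∎

The sampler needs neither $Z$ nor $\kappa$. Since $\mu$ is arbitrary, it may encode matroid or other constraints, or a pretrained generative model.

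**Corollary 5.1 (Logarithmically many queries).** Under Assumption 3.1, for uniform $\mu$ and $\beta\le1$, an exact sample takes $O(1+\log(N/C))$ queries in expectation.

### 5.2 Non-Monotone Rewards and Large Exponents

For $\beta>1$, the ratio $\kappa$ can be of order $n^\beta$. For non-monotone rewards, $R(\mathcal A)$ is not an upper bound at all. We handle both difficulties by showing that the winner arrives early.

**Lemma 5.2 (The winner arrives early).** Let $\mu$ be uniform and $C\le N/2$. Under either assumption,

$$\mathbb E\,t^*=\frac{\mathbb E_\mu R(x)^{2\beta}}{Z^2}\le16\cdot2^{10\beta}\,n .$$

**Theorem 5.2 (All submodular rewards and all exponents).** Let $\mu$ be uniform, $C\le N/2$, $\beta>0$ and $\varepsilon\in(0,1)$. Under either assumption, there is a sampler whose law is within total variation $\varepsilon$ of $P$, which queries only sets of size at most $L$, and which always makes at most

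$$O\!\left(2^{10\beta}\,\varepsilon^{-3}\left(\Phi_\beta(n)+N/L\right)\right)$$

queries. The implied constant is universal.

*Proof sketch.* Stop the race at a horizon of order $2^{10\beta}n/\varepsilon$, and use pools of about $\min(\varepsilon n,L/C)$ candidates. Lemmas 5.2 and 4.1 make the run sound with high probability. See Appendix A.5. ∎

## 6 Lower Bounds

In this section $\mu$ is uniform, and $q$ is the largest expected number of queries that a sampler makes on any reward in the class.

**Theorem 6.1 (Lower bounds).** Suppose a sampler has total variation error at most $1/4$ on every monotone submodular reward.

1. If it returns $K\le n$ sets, with error measured against $P^{\otimes K}$, then $q\ge\frac K{32}\left(\log_2\frac nK-12\right)$.
2. If $n\ge8$, then $q\ge N/(32L)$.
3. If $n\ge8$ and $\beta>1$, then $q\ge n^{1-1/\beta}/128$.
4. If $N=2C$ and $\beta\ge100C$, then $8q+1\ge\frac38e^{C/8}$.

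Moreover, if $1\le C<N$, a sampler that is exact on every non-negative submodular reward has $q\ge\log_2N-1$.

*Proof sketch.* Parts 1 and 2 hide elements that carry almost all the reward. Part 3 hides one element of value about $n^{1/\beta}$ beneath a cap that large pools reach anyway. Part 4 hides a set. See Appendix A.6. ∎

**Corollary 6.1 (The query complexity).** Fix $\beta>0$. For all sufficiently large $n=N/C$ and all $C\le L\le N$, the optimal number of queries for total variation error $1/4$ is

$$\begin{cases}\Theta\!\left(N/L+\log n\right)&\text{if }\beta\le1,\\[2pt] \Theta\!\left(N/L+n^{1-1/\beta}\right)&\text{if }\beta>1.\end{cases}$$

This holds for non-negative submodular rewards, for monotone submodular rewards and for monotone subadditive rewards.

The instances in part 1 (with $K=1$) and part 3 have a known bound $M$ and $\kappa=\Theta(n)$. Hence Theorem 5.1 is also optimal in $\kappa$ for every fixed $\beta$.

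Taking $C=\lfloor\beta/100\rfloor$ in part 4 shows that a factor $2^{\Omega(\beta)}$ is necessary in Theorem 5.2. The last statement of Theorem 6.1 shows that Corollary 5.1 fails without monotonicity, even when $n=2$.

**Remark (Many samples).** For monotone submodular rewards, $\beta\le1$ and fixed $\delta>0$, Corollary 5.1 and part 1 show that $K\le n^{1-\delta}$ samples cost $\Theta(K\log n)$ queries. No amortization is possible in that range. For very large $K$ and $\beta=1$, a classical modular bound does better: after $N+1$ queries, each exact sample costs at most two queries in expectation (Appendix A.7).

## 7 Conclusion

Submodularity reduces the number of queries for proportional sampling from $\binom NC$ to order $\log(N/C)$. The complexity becomes polynomial in $N/C$ as soon as the reward is raised to a fixed power above one. The logarithmic bound requires queries larger than the objects being sampled. A method that evaluates rewards only along its construction trajectories needs $\Omega(N/C)$ queries.

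**Limitations and Future Work.** We count reward queries. The sampler in Theorem 5.1 may still draw order $\kappa$ candidates from $\mu$, and we assume noiseless rewards and exact arithmetic. The constants are not optimized, and we report no experiments. For $\beta>1$, the bound $n^{1-1/\beta}$ is proved for approximate sampling, while our exact bound is $\kappa^{1-1/\beta}$. The optimal cost of exact sampling from non-monotone rewards, and the best base of the exponential in $\beta$, remain open.

## AI Use Statement

This paper was written by an AI model. Its proofs have not been checked by a referee or a proof assistant.

## Appendix A Proofs

**Notation and tools.** We use three published facts.

- **(F1)** [19, Mecke equation] If $\Pi$ is a Poisson process with diffuse $\sigma$-finite intensity $\lambda$ and $f\ge0$, then $\mathbb E\sum_{z\in\Pi}f(z,\Pi\setminus\{z\})=\int\mathbb E f(z,\Pi)\,\lambda(dz)$.
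- **(F2)** [18, Lemma 2.2] If $f$ is non-negative and submodular, and a random set $A$ contains each element with probability at most $q$, not necessarily independently, then $\mathbb Ef(A)\ge(1-q)f(\emptyset)$.
- **(F3)** [16, Theorem 2.1] If $f$ is non-negative and submodular, and $A$ is a uniformly random subset of its ground set, then $\mathbb Ef(A)\ge\frac14\max f$.

The definition of $\Phi_\beta$ gives $t\Phi_\beta'(t)\le\Phi_\beta(t)$ and $\Phi_\beta(t)\ge1+\ln t$. Hence

$$\Phi_\beta(st)\le s\,\Phi_\beta(t)\quad(s,t\ge1),\qquad J\le2\Phi_\beta(2^J).\tag{1}$$

### A.1 Proofs of Lemmas 3.1, 4.1 and 5.1

*Lemma 3.1.* Candidates with set $x$ have keys forming a Poisson process of rate $\mu(x)R(x)^\beta$, independently for different $x$. Their superposition has rate $Z$ and independent marks of law $P$. This gives the joint law of $(\rho,x^*)$. After the first key, the process continues afresh on the keys above $\rho$, which is the last claim. ∎

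*Lemma 4.1.* Put $f(A)=R(x\cup A)$, and let $A^*\subseteq T$ minimize $f$ over the subsets of $T$. Each element lies in $A^*$ with probability at most $q$. By (F2), the non-negative variable $f(\emptyset)-f(A^*)$ has mean at most $qf(\emptyset)$. Markov's inequality shows that it exceeds $f(\emptyset)/2$ with probability at most $2q$. ∎

*Lemma 5.1.* Until the algorithm returns, the queue holds the winner, or a tail or window containing it. In a sound run that item has key at most $\rho$, so every removed item does too. Only finitely many items can be removed when $M$ or $H$ is finite, as in both of our applications. The winner is the only candidate with key at most $\rho$, so it is returned. ∎

### A.2 Proof of Theorem 4.1

**Reductions.** If $\beta<1$, then $R^\beta$ is subadditive. Replacing $(R,\beta,\sigma)$ by $(R^\beta,1,\sigma^\beta)$ changes no key. We may therefore assume $\beta\ge1$. Rescale $R$ so that $Z=1$, and write $Y=R(x)$ for $x\sim\mu$. Then $\mathbb EY^\beta=1$ and $\mathbb EY\le1$.

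Condition throughout on $(\rho,x^*)$. By Lemma 3.1, the other candidates form a Poisson process of intensity at most $dt\otimes\mu$. At most $J$ windows in $[1,2^J)$ contain $t^*$, and the one of length one holds at most two candidates in expectation. These contribute at most $J+2$. It remains to count the other windows.

**One shell.** Fix a shell $[a,2a)$ and put

$$\theta=(a/\rho)^{1/\beta},\qquad V=\mathbb E\left[Y^2\,\mathbf 1[Y<2\theta]\right].$$

A non-winning candidate in this shell has $R(x)^\beta<t/\rho<2a/\rho$, so $R(x)<2\theta$.

For a window $I$ of length $m$ in the shell, let $\Sigma_I$ be the sum of the rewards of its non-winning candidates. This is a compound Poisson sum, with

$$\mathbb E\Sigma_I\le m,\qquad\operatorname{Var}\Sigma_I\le mV.$$

If $I$ is hot and does not contain $t^*$, then subadditivity gives

$$\Sigma_I\ge R(S_I)\ge\theta/\sigma\ge\theta/2 .$$

*Long windows, $m>\theta/8$.* The shell has $a/m$ windows of length $m$, so it has at most $16a/\theta$ long windows in all. If windows of length one are long, then $\theta<8$, and they hold at most $a\le8a/\theta$ non-winning candidates in expectation.

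*Short windows, $m\le\theta/8$.* Chebyshev's inequality gives

$$\Pr[\Sigma_I\ge\theta/4]\le64\,mV/\theta^2.\tag{2}$$

Each short length therefore contributes at most $64aV/\theta^2$ hot windows in expectation.

Let $I$ be a short window of length one, with $\nu_I$ non-winning candidates. By (F1) and (2),

$$\mathbb E\left[\nu_I\,\mathbf 1[\Sigma_I\ge\theta/2]\right]\le\Pr[\theta/4\le Y<2\theta]+\Pr[\Sigma_I\ge\theta/4]\le80V/\theta^2 .$$

Let $\ell$ be the number of short lengths in the shell. Then $\ell\le J$, and $\ell\le\log_2\theta$ whenever $\ell>0$. The expected contribution of the shell is at most

$$24\,\frac a\theta+144\,\ell\,\frac{aV}{\theta^2}.\tag{3}$$

**Summing over shells.** We now write $\theta_a,V_a,\ell_a$, with $a$ ranging over $1,2,\dots,2^{J-1}$. Since $a^{1-1/\beta}\le2\int_a^{2a}u^{-1/\beta}du$,

$$\sum_a\frac a{\theta_a}=\rho^{1/\beta}\sum_aa^{1-1/\beta}\le2(1+\rho)\,\Phi_\beta(2^J).\tag{4}$$

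This bounds the first term of (3). For the second term there are two cases.

*Case $\beta\ge3/2$.* Here $V_a\le(2\theta_a)^{1/2}\,\mathbb EY^{3/2}\le(2\theta_a)^{1/2}$. When $\ell_a>0$,

$$\frac{\ell_aV_a}{\theta_a}\le\frac{\sqrt2\,\log_2\theta_a}{\sqrt{\theta_a}}\le2 .$$

The second term of (3) is then $O(a/\theta_a)$, and (4) applies.

*Case $1\le\beta<3/2$.* Since $a=\rho\,\theta_a^\beta$,

$$\sum_a\frac{aV_a}{\theta_a^2}=\rho\;\mathbb E\Big[Y^2\sum_{a:\ \theta_a>Y/2}\theta_a^{\beta-2}\Big].$$

The inner sum is geometric with ratio $2^{1-2/\beta}\le2^{-1/3}$. It is at most $5(Y/2)^{\beta-2}\le10Y^{\beta-2}$. The whole expression is therefore at most $10\rho\,\mathbb EY^\beta=10\rho$. As $\ell_a\le J$, the second terms of (3) sum to $O(\rho J)$.

In both cases, (1) bounds the total by $O\big((1+\rho)\Phi_\beta(2^J)\big)$. ∎

### A.3 Proofs of Theorem 5.1 and Corollary 5.1

*Theorem 5.1.* A window $I=[u,u+m)$ containing $t^*$ has $u\le t^*$ and $R(S_I)\ge R(x^*)$, so $k(I)\le\rho$. The same holds for tails, because $M\ge R(x^*)$. Every run is sound, and the output has law $P$ by Lemmas 5.1 and 3.1.

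A tail $[a,\infty)$ is removed only if $a\le\rho M^\beta=Z\rho\kappa$. Let $J\ge0$ be the least integer with $2^J>Z\rho\kappa$. It depends only on $\rho$, and $2^J\le2(1+Z\rho)\kappa$. All opened shells lie in $[1,2^J)$, and all removed windows are hot.

The queries consist of at most one for $M$, one for each candidate before time $1$, at most $J$ for root windows, and at most $2W_J$ others. There is one candidate before time $1$ in expectation. By Theorem 4.1 and (1), the expected total is

$$O\!\left(\mathbb E(1+Z\rho)^2\right)\Phi_\beta(\kappa)=O(\Phi_\beta(\kappa)).\qquad∎$$

*Corollary 5.1.* Cover $\mathcal A$ by $\lceil n\rceil$ sets of size $C$ and apply a uniformly random permutation of $\mathcal A$. Each set becomes uniform on $\mathcal X$. Since $R^\beta$ is subadditive for $\beta\le1$, taking expectations gives $R(\mathcal A)^\beta\le\lceil n\rceil Z$. Thus $\kappa\le\lceil n\rceil$. ∎

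### A.4 Proof of Lemma 5.2

We have $t^*=\rho R(x^*)^\beta$, so the equality follows from Lemma 3.1.

**A monotone majorant.** Define $\bar R(S)=\max_{A\subseteq S}R(A)$. This function is monotone. It is subadditive because $R(A)\le R(A\cap S)+R(A\cap T)$ for $A\subseteq S\cup T$. Let $x$ be uniform on $\mathcal X$ and put $X=\bar R(x)$. We claim that

$$\mathbb EX^p\le8^p\,\mathbb ER(x)^p\qquad(p\ge1).\tag{5}$$

Under Assumption 3.1, $\bar R=R$ and there is nothing to prove. Under Assumption 3.2, let $y$ be a uniformly random subset of $x$. By (F3), $X\le4\,\mathbb E[R(y)\mid x]$.

Given $y$, the set $x\setminus y$ is a uniform $(C-|y|)$-subset of $\mathcal A\setminus y$. It contains each element with probability at most $C/N\le1/2$. By (F2), $R(y)\le2\,\mathbb E[R(x)\mid y]$. Two applications of Jensen's inequality give (5).

**The case $\beta\le1$.** Put $M_0=\bar R(\mathcal A)$. The covering argument of Corollary 5.1, together with (5), gives $M_0\le\lceil n\rceil\,\mathbb EX\le16n\,\mathbb ER(x)$. Hence

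$$Z\ge M_0^{\beta-1}\,\mathbb ER(x)\ge M_0^\beta/(16n).$$

It follows that $\mathbb ER(x)^{2\beta}\le M_0^\beta Z\le16nZ^2$.

**The case $\beta>1$.** Put $\Delta=\max_{a\in\mathcal A}\bar R(\{a\})$. We first show that, for $s,s'\ge0$,

$$\Pr[X>s+s'+\Delta]\le\Pr[X>s]\,\Pr[X>s'].\tag{6}$$

Reveal $x$ in uniformly random order. If $X>s$, let $y$ be the shortest prefix with $\bar R(y)>s$. Then $\bar R(y)\le s+\Delta$, so

$$X\le s+\Delta+\bar R(x\setminus y).$$

Given this prefix, $x\setminus y$ is a uniform $(C-|y|)$-subset of $\mathcal A\setminus y$. Such a set can be generated by drawing a fresh uniform $x'\in\mathcal X$ and keeping $C-|y|$ random elements of $x'\setminus y$. By monotonicity, the conditional probability that $\bar R(x\setminus y)>s'$ is at most $\Pr[X>s']$. This proves (6).

Multiply (6) by $\beta^2(ss')^{\beta-1}$ and integrate over $s,s'>0$. The right side becomes $(\mathbb EX^\beta)^2$. When $X\ge2\Delta$, the event on the left holds for all $s,s'<X/4$. Therefore

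$$\mathbb E\left[X^{2\beta}\,\mathbf 1[X\ge2\Delta]\right]\le16^\beta(\mathbb EX^\beta)^2 .$$

An element attaining $\Delta$ lies in $x$ with probability $1/n$, so $\Delta^\beta\le n\,\mathbb EX^\beta$. Therefore

$$\mathbb E\left[X^{2\beta}\,\mathbf 1[X<2\Delta]\right]\le2^\beta n\,(\mathbb EX^\beta)^2 .$$

Adding these two bounds and applying (5),

$$\mathbb ER(x)^{2\beta}\le\mathbb EX^{2\beta}\le(16^\beta+2^\beta n)\,64^\beta Z^2\le2\cdot2^{10\beta}nZ^2.\qquad∎$$

### A.5 Proof of Theorem 5.2

**Parameters.** Let $H$ be the least power of two that is at least $64\cdot2^{10\beta}n/\varepsilon$, and put

$$b=\min\{\varepsilon n/8,\ L/(2C)\}.$$

By Lemma 5.2, $\Pr[t^*\ge H]\le\varepsilon/4$.

If $b<1$, query every candidate before time $H$ and return the one of smallest key. This finds the winner whenever $t^*<H$, and its expected cost is $H\le H/b$. In this case, skip to the last step of the proof.

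If $b\ge1$, let $B$ be the largest power of two at most $b$. Run PoolRace with $\sigma=2$ and $M=\infty$.

**Soundness.** Tails and oversized windows have key zero. Condition on the winner, and suppose $1\le t^*<H$. Let $T$ be the union of the sets of the other candidates in the root window containing $t^*$. By Lemma 3.1, each element lies in $T$ with probability at most $B/n\le\varepsilon/8$.

Every window of length at most $B$ containing $t^*$ has pool $x^*\cup A$ for some $A\subseteq T$. By Lemma 4.1, or by monotonicity under Assumption 3.1, all these pools have reward at least $R(x^*)/2$, except with probability $\varepsilon/4$. Their keys are then at most $\rho$. The run is therefore sound with probability at least $1-\varepsilon/2$.

**Cost.** There are at most $\log_2H+H/B$ root windows. In a sound run, every removed window is hot or oversized.

An oversized window has more than $L/C\ge2B$ candidates. For a window of length $m\le B$, Chebyshev's inequality bounds the probability of this event by $m/B^2$. There are at most $H/m$ windows of length $m$, and $1+\log_2B\le B$ possible lengths. The expected number of oversized windows is thus at most $H/B$.

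The number $\nu$ of candidates in a window of length one satisfies

$$\mathbb E\left[\nu\,\mathbf 1[\nu>2B]\right]\le\frac{\mathbb E\nu^2}{2B}=\frac1B .$$

Oversized windows of length one therefore hold at most $H/B$ candidates in expectation.

Theorem 4.1 bounds the work in hot windows. Altogether, on sound runs the number of queries is at most a random variable of mean $O(\Phi_\beta(H)+H/b)$.

**Truncation.** By (1) and the definitions of $H$ and $b$, the mean obtained in either case is at most

$$q_0=O\!\left(2^{10\beta}\varepsilon^{-2}\left(\Phi_\beta(n)+N/L\right)\right).$$

Abort with an arbitrary output if more than $2q_0/\varepsilon$ queries are requested. By Markov's inequality, this adds at most $\varepsilon/2$ to the failure probability. The output equals $x^*\sim P$ with probability at least $1-\varepsilon$. ∎

### A.6 Proofs of Theorem 6.1 and Corollary 6.1

In parts 1–4 we choose a random reward, together with a set $G$ of outputs that has target probability at least $3/4$. Stop the sampler if it requests more than $8q$ queries, which happens with probability at most $1/8$. Its output then lies in $G$ with probability at least $3/4-1/4-1/8=3/8$. Fixing its random choices gives a deterministic algorithm, with at most $8q$ queries, that succeeds with probability at least $3/8$ over the reward.

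**Part 1.** Choose a uniform $K$-subset $A$ of $\mathcal A$ and put

$$R(S)=\eta+\mathbf 1[S\cap A\ne\emptyset].$$

This reward is monotone and submodular. Take $\eta>0$ so small that $K$ independent target samples all meet $A$ with probability at least $15/16$.

On that event, choose from each sample a uniform element of its intersection with $A$. By symmetry these are independent and uniform on $A$. They take at most $K/4$ distinct values with probability zero if $K<4$, and with probability at most $2^K4^{-K}\le1/16$ otherwise. Let $G$ be the event that the union of the outputs contains more than $K/4$ elements of $A$. Its target probability is at least $7/8$.

Each query has two possible answers, so the algorithm has at most $2^{8q}$ possible outputs. A fixed output covers at most $KC$ elements. It lies in $G$ with probability at most $2^K(K/n)^{K/4}$ over $A$. Hence

$$2^{8q}\,2^K(K/n)^{K/4}\ge3/8,$$

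which gives the stated bound.

**Part 2.** Use the same reward with $A=\{a\}$. Follow the execution in which every answer is $\eta$. Its queries and output cover at most $8qL+C$ elements, and the algorithm fails unless $a$ is among them. Thus $(8qL+C)/N\ge3/8$. For $n\ge8$ this gives $q\ge N/(32L)$.

**Part 3.** Put $w=(4n)^{1/\beta}$, choose $a$ uniformly, and define

$$R(S)=\min\{w,\ |S|/C+w\,\mathbf 1[a\in S]\}.$$

A non-negative modular function capped at a constant is monotone and submodular. On $\mathcal X$, the reward is $w$ if $a\in x$ and $1$ otherwise. The event $G=\{x: a\in x\}$ therefore has target probability $4/(5-1/n)\ge4/5$.

The reward differs from $R_0(S)=\min\{w,|S|/C\}$ only if $a\in S$ and $|S|<wC$. Follow the execution on $R_0$. Its queries of size below $wC$, together with its output, cover at most $8qwC+C$ elements. The algorithm fails unless $a$ is among them. Hence $(8qw+1)/n\ge3/8$, and for $n\ge 8$,

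$$q\ge\frac n{32w}\ge\frac{n^{1-1/\beta}}{128}.$$

**Part 4.** Choose $A\in\mathcal X$ uniformly, put $d(S)=|S\cap A|-|S\setminus A|$, and define

$$R(S)=1+8C|S|-|S|^2+\big(d(S)-C/2\big)_+^2 .$$

For any two distinct elements, the mixed second difference of $-|S|^2$ is $-2$, and that of the last term is at most $2$. So $R$ is submodular. Every marginal gain is at least $8C-(4C-1)-C>0$, so $R$ is monotone.

Let $G=\{x:d(x)>C/2\}$. At most $4^C$ sets of $\mathcal X$ lie outside $G$, and each has reward $1+7C^2$. The set $A\in G$ has reward at least $33/32$ times this value. Since $(33/32)^{100C}\ge3\cdot4^C$, we have $P(G)\ge3/4$.

For a fixed $S$, Hoeffding's inequality for sampling without replacement gives $\Pr_A[d(S)>C/2]\le e^{-C/8}$. Follow the execution on the reward without its last term. The algorithm fails unless one of these queries, or the output, has $d>C/2$. Thus $(8q+1)e^{-C/8}\ge3/8$.

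**Exact sampling without monotonicity.** Run an exact sampler on $R\equiv1$. Suppose that, with positive probability, it stops after $k$ queries with $2^{k+1}<N$. By pigeonhole, two distinct elements then have the same membership in all $k$ queries and in the output. Some fixed pair $a,a'$ has this property with probability $p>0$.

For every $w>0$, the reward

$$R_w(S)=1+w\,\mathbf 1[a\in S,\ a'\notin S]$$

is non-negative and submodular. It gives the same answers on those executions. The sampler therefore returns a set with $R_w(x)=1$ with probability at least $p$, for every $w$. The target probability of such sets tends to zero as $w\to\infty$, which is a contradiction. Hence the sampler almost surely makes at least $\log_2N-1$ queries. ∎

*Corollary 6.1.* The upper bound is Theorem 5.2 with $\varepsilon=1/4$. The lower bound follows from parts 1–3, with $K=1$ in part 1. Their instances belong to all three classes. ∎

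### A.7 The Remark on Many Samples

Let $R$ be monotone and submodular, let $\mu$ be uniform, and let $\beta=1$. Choose $k$ uniformly from $\{0,\dots,C-1\}$, and then a uniform $k$-set $S$. At most $N+1$ queries determine the classical bound

$$U(x)=R(S)+\sum_{a\in x\setminus S}\big(R(S\cup\{a\})-R(S)\big)\ge R(x).$$

Let $g(k)$ be the mean reward of a uniform $k$-set, so that $g(C)=Z$. Given $k$, averaging over $S$ and uniform $x$ gives

$$\mathbb EU(x)\le g(C)+C\big(g(k+1)-g(k)\big).$$

Averaging over $k$ telescopes to $\mathbb EU(x)\le2Z$. Rejection sampling with proposal proportional to $U$ is exact, and it takes at most $2$ queries per sample in expectation over $S$. ∎
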